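# Approximation Thresholds for Input-Dependent Ergodic-Risk Optimization over Linear Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Talebi and Li constrain the linear quadratic regulator (LQR) by its *ergodic-risk*, the asymptotic conditional variance of a quadratic risk functional. For functionals of the state alone, they prove strong duality and give an efficient primal-dual method. We show that strong duality fails and the problem becomes NP-hard once the functional includes the input. We take identity weights and noise covariance, let the risk functional be the stage cost, and consider plants whose LQR gain satisfies $1+\|K_*\|^2\le\nu$ for a fixed $\nu>1$. Under Gaussian noise we locate three thresholds, each to within an additive 1. The LQR gain has at most $\frac{27}{64}\nu+1$ times the least risk of any stabilizing gain, while guaranteeing the factor $\frac{27}{64}\nu+\frac{9}{32}$ is NP-hard. For $\nu>2$, a given strictly feasible gain yields a $\nu$-approximation of the constrained cost, while every fixed factor below $\nu-1$ is NP-hard. The worst ratio of primal to dual value under Slater's condition also lies between $\nu-1$ and $\nu$. The lower bounds hold for any noise whose coordinates are i.i.d. and symmetric, with a density and a finite fourth moment. The hardness results use a growing number of inputs. Nonlinear and time-varying policies are not covered.

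**Key words.** Ergodic-risk criterion; Linear Quadratic Regulator; constrained policy optimization; hardness of approximation; duality gap

**AMS subject classifications.** 93E20, 68Q17

## 1. Introduction

A controller with a good average cost can still produce large, unpredictable fluctuations, and a common remedy is to constrain some measure of risk. For linear systems, Whittle's exponential criterion [12] serves this purpose but needs light-tailed noise. Tsiamis et al. [10] instead bound the predictive variance of the state penalty, which needs only four moments. Zhao et al. [13] solve the infinite-horizon version by policy gradient methods.

Talebi and Li [8] place such criteria in a limit theory. Their ergodic-risk accumulates the unpredictable part of a risk functional, which may be any positive semidefinite quadratic form $x^\top Q^cx+u^\top R^cu$. Their optimization theory, however, requires $R^c=0$. In that case the Lagrangian is an LQR cost with a modified state weight, and strong duality and a primal-dual algorithm follow. The companion paper [9] lists input-dependent functionals as future work, and the recent extension [11] again measures risk through the states alone. The missing case contains the most natural risk functional, the stage cost itself.

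In this paper, we show that this restriction cannot simply be removed, and we quantify what remains possible without it. We use identity weights, as in the aircraft example of [8], and identity noise covariance. The bounds depend on a constant $\nu\ge1+\|K_*\|^2$, where $K_*$ is the LQR gain. The contributions are as follows.

i) *A guarantee for the LQR gain* (Section 3). Under Gaussian noise, ignoring the risk loses a factor of at most $\frac{27}{64}\nu+1$ against the least risky stabilizing gain.

ii) *Matching hardness* (Section 3). For every fixed $\nu>1$, guaranteeing the factor $\frac{27}{64}\nu+\frac9{32}$ is strongly NP-hard, even for nilpotent plants. The lower bound on the risk also covers dynamic linear time-invariant controllers of any order whose cost is within a fixed factor of optimal.

iii) *Hardness from a feasible baseline* (Section 4.1). Let $\nu>2$, and suppose that a strictly feasible gain is supplied. Approximating the constrained cost within any fixed factor below $\nu-1$ is still strongly NP-hard. Under Gaussian noise, either the baseline or the LQR gain achieves the factor $\nu$.

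iv) *Failure of strong duality* (Section 4.2). For $\nu>2$, five states and two inputs suffice for a primal-to-dual ratio of at least $\nu-1-\varepsilon$ under Slater's condition. Under Gaussian noise this ratio never exceeds $\nu$.

Finally, the closest earlier hardness results concern other models. Mannor and Tsitsiklis [6] treat mean-variance optimization in finite Markov decision processes. For linear systems, hardness is known for gains with prescribed bounds [4] and, recently, for static output feedback [1, 5]. Here the whole state is observed, the gain is unstructured, and there is one scalar constraint. We know of no earlier hardness result or duality gap for the ergodic-risk problem. Two ingredients of our reduction have precedents. Olshevsky [7] encodes covering problems in the modes of a linear system. Our rank argument is a robust variant of the correspondence between independent sets and isotropic subspaces of Bei et al. [3].

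## 2. Problem Setup

Consider a stabilizable plant with $n$ states and a deterministic initial state,
$$X_{t+1}=AX_t+BU_t+W_{t+1}.\tag{2.1}$$

**Assumption 2.1.** The coordinates of $W_1,W_2,\dots$ are i.i.d. Their common law is fixed and symmetric, and it has a density, unit variance and a finite fourth moment $m_4$.

This assumption holds throughout. It covers Gaussian noise and normalized Student's $t$ noise with more than four degrees of freedom.

**Notation:** We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product. The operator norm is $\|\cdot\|$, and the $\ell^2$ norm of a sequence is $\|\cdot\|_2$. The $i$th largest singular value of $F$ is $\sigma_i(F)$, taken to be zero beyond the rank. The unit vector of a state coordinate $\xi$ is $\mathbf 1_\xi$, and $Z[\xi]$ denotes the rows of a matrix $Z$ indexed by $\xi$. The history up to time $t$ generates the $\sigma$-algebra $\mathcal F_t$.

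### 2.1. Ergodic-risk of Linear Policies

Let $g(x,u)=|x|^2+|u|^2$ and $C_t=g(X_t,U_t)-\mathbb E[g(X_t,U_t)\mid\mathcal F_{t-1}]$. The *cost* and the *risk* of a policy are
$$J=\lim_{t\to\infty}\frac1t\sum_{s=1}^t\mathbb E\,g(X_s,U_s),\qquad \gamma^2=\lim_{t\to\infty}\frac1t\sum_{s=1}^t\mathbb E[C_s^2\mid\mathcal F_{s-1}]\quad\text{a.s.}$$
In the notation of [8], $\gamma^2$ is $\gamma_N^2$, and $Q,R,Q^c,R^c,H,\Sigma_W$ are all identity matrices.

An *LTI policy* is a finite-dimensional linear time-invariant controller driven by $X_t$, possibly with a constant offset, that makes the closed loop Schur stable. The affine policies $U_t=KX_t+\ell$ of [8] are examples. There $K$ lies in the set $\mathcal S$ of stabilizing gains.

Let $\Phi_j$ and $\Psi_j$ be the responses of $X_t$ and $U_t$ to $W_{t-j}$, and put $D=\Psi_0$. Then
$$\Phi_0=I,\qquad \Phi_{j+1}=A\Phi_j+B\Psi_j.\tag{2.2}$$
Each column of $(\Phi,\Psi)$ is thus a noise-free trajectory starting from a unit vector. For any matrix $D$, write $M_D=I+D^\top D$.

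**Lemma 2.2.** *Every LTI policy without offset satisfies*
$$J=\sum_{j\ge0}\big(|\Phi_j|^2+|\Psi_j|^2\big),\qquad \gamma^2=4\sum_{j\ge1}|\Phi_j+D^\top\Psi_j|^2+\operatorname{Var}(W_1^\top M_DW_1).\tag{2.3}$$
*Adding an offset decreases neither quantity. Moreover, $t^{-1}\mathbb E(\sum_{s=1}^tC_s)^2\to\gamma^2$ for every LTI policy.*

The proof is in Appendix A. We may therefore drop offsets in all lower bounds. By the last assertion, our results apply equally to the asymptotic variance $\gamma_C^2$ of [8].

For a gain $K$ we have $D=K$ and $\Phi_j+D^\top\Psi_j=M_K\Phi_j$, so (2.3) reduces to the formula in [8]. For symmetric $M$,
$$\operatorname{Var}(W_1^\top MW_1)=2|M|^2+(m_4-3)\sum_iM_{ii}^2.$$
Since $M_K\preceq M_K^2\preceq\|M_K\|M_K$, it follows that
$$c_0J(K)\le\gamma^2(K)\le c_1\|M_K\|\,J(K),\tag{2.4}$$
where $c_0=\min(2,m_4-1)>0$ and $c_1=\max(4,m_4-1)$.

### 2.2. The Constrained Problem and Its Dual

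For a risk level $\bar\beta$, the primal and dual values are
$$\mathsf P=\inf\{J(K):K\in\mathcal S,\ \gamma^2(K)\le\bar\beta\},\qquad \mathsf D=\sup_{\lambda\ge0}\inf_{K\in\mathcal S}\big[J(K)+\lambda(\gamma^2(K)-\bar\beta)\big].$$
Slater's condition asks for some $K\in\mathcal S$ with $\gamma^2(K)<\bar\beta$.

Let $K_*$ be the LQR gain, with cost $J_*$, risk $\gamma_*^2$ and response $(\Phi^*,\Psi^*)$. Put
$$\nu(A,B)=1+\|K_*\|^2.$$
The LQR response has least norm in the affine space of square-summable solutions of (2.2). Hence every such solution satisfies
$$\sum_{j\ge0}\big(\langle\Phi_j,\Phi_j^*\rangle+\langle\Psi_j,\Psi_j^*\rangle\big)=J_*.\tag{2.5}$$
In particular, the response of a gain $K$ lies at squared distance $J(K)-J_*$ from the LQR response.

In complexity statements the data are rational. *Strong* NP-hardness means that all numerators and denominators are bounded by a polynomial in the dimensions.

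## 3. Hardness of Reducing the Ergodic-risk

We first state what is guaranteed by solving one Riccati equation and ignoring the risk.

**Theorem 3.1.** *Suppose that the noise is Gaussian and $\nu(A,B)\le\nu$. For every $K\in\mathcal S$:*

*(i)* $\gamma_*^2\le\big(\frac{27}{64}\nu+1\big)\gamma^2(K)$;

*(ii) if $\gamma^2(K)\le\gamma_*^2$, then $J(K)\le\nu J_*$.*

Our main result shows that no efficient method improves much on (i), unless $\mathrm P=\mathrm{NP}$. For $\theta\in[0,1)$, define
$$\kappa(\nu,\theta)=\frac{(1-\theta^2)\big((1+\theta)\nu+1-\theta\big)^2}{4\nu}.$$
Two values are of particular interest:
$$\kappa(\nu,0)=\frac{(\nu+1)^2}{4\nu},\qquad \kappa(\nu,\tfrac12)=\frac{27}{64}\nu+\frac9{32}+\frac3{64\nu}.$$

**Theorem 3.2.** *Fix $\nu>1$, $\theta\in[0,1)$, $\varepsilon\in(0,1)$ and $\rho\ge1$. Among plants with $A$ nilpotent and $\nu(A,B)\le\nu$, it is strongly NP-hard to distinguish the following cases.*

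*(a) Some $K\in\mathcal S$ satisfies*
$$J(K)\le\frac{1+\varepsilon}{1-\theta^2}\,J_*,\qquad\gamma^2(K)\le\frac{1+\varepsilon}{\kappa(\nu,\theta)}\,\gamma_*^2.$$

*(b) Every stabilizing affine policy, and every LTI policy with $J\le\rho J_*$, satisfies $\gamma^2\ge(1-\varepsilon)\gamma_*^2$.*

*Consequently, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, on all such plants, a stabilizing gain with risk at most $\big(\frac{27}{64}\nu+\frac9{32}\big)\inf_{K\in\mathcal S}\gamma^2(K)$.*

The two cases are disjoint when $\kappa(\nu,\theta)>\frac{1+\varepsilon}{1-\varepsilon}$. For example, take $\nu=500$, $\theta=0$ and $\varepsilon=0.01$. In case (a), some gain removes 99% of the LQR risk for at most 1% extra cost. In case (b), no affine policy removes more than 1%.

The reduction rests on the fact that a spare input can cancel risk. A row $r^\top$ of the gain adds $rr^\top$ to $M_K$. Suppose that the state is large along a direction $y$, and that $r$ is long and almost orthogonal to $y$. The extra input $r^\top y$ is then small, yet $r(r^\top y)$ can cancel the component of $M_Ky$ orthogonal to $y$.

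Section 3.1 builds a small system whose risk can be reduced in this way. Section 3.2 builds a system whose number of spare inputs is the independence number of a graph. Section 3.3 combines them, and Section 3.4 contains the proofs.

### 3.1. Setting up the Reduction

Let $\alpha=\alpha(G)$ be the independence number of a graph $G$ with $N$ vertices. We use the following consequence of the PCP theorem.

**Theorem 3.3** (Alon, Feige, Wigderson and Zuckerman [2]). *For every $\delta>0$ there is a $\Delta$ with the following property. Given a graph of maximum degree at most $\Delta$ and an integer $1\le k\le N$, it is NP-hard to distinguish $\alpha\ge2k$ from $\alpha\le\delta k$.*

By taking disjoint copies of the graph, we may assume that $N$ is large. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$. They may depend on the noise law, on $\Delta$, and on the constants declared fixed. The symbol $O_N(\cdot)$ also hides a fixed polynomial in $N$ that does not depend on the scale $\tau$ introduced next.

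Let $\tau$ be an integer power of $N$, and set
$$T=\tau^4,\qquad L=\tau^{20}.$$
We choose the power so large that each of the finitely many $O_N(1/\tau)$ terms below is at most $N^{-4}$. We display dynamics without the noise, which enters every coordinate as in (2.1).

Fix a rational $c>0$ and put $M=\operatorname{diag}(1,1+c^2)$. Fix nonzero $a,b\in\mathbb Q^2$ with $a^\top Mb=0$, and fix $\omega\in\{0,1\}$. Define $d\in\mathbb Q^2$ by $d^\top a=1$ and $d^\top b=-\omega$.

A *cell* has five states $\xi$, $x=(x_1,x_2)$, $z$, $f$ and two inputs $u',u''$. Its dynamics are
$$\begin{gathered}\xi^+=0,\qquad x^+=L(a\xi+b\eta),\qquad z^+=N^{-2}d^\top x,\qquad f^+=L^2\varphi,\\ \text{where}\quad\eta=N^{-3}(u'-cz),\qquad\varphi=u''-cx_2.\end{gathered}\tag{3.1}$$

For a fixed rational $s$, let $K_s$ be the gain $u'=cz+sN^3\xi$, $u''=cx_2$. Put $y=a+sb$, viewed as a state in the $x$-plane. The closed loop under $K_s$ is nilpotent and maps
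$$\mathbf 1_\xi\mapsto Ly\mapsto LN^{-2}(1-\omega s)\mathbf 1_z\mapsto0.\tag{3.2}$$
Trajectories from the other unit vectors have norm $O(1)$. Also,
$$M_{K_s}y=My,\qquad M_{K_s}\mathbf 1_z=(1+c^2)\mathbf 1_z+csN^3\mathbf 1_\xi.\tag{3.3}$$

**Lemma 3.4.** *In a single cell, $J(K_s)=L^2(y^\top My+o(1))$. If $s(1-\omega s)=0$, then $\gamma^2(K_s)=4L^2(|My|^2+o(1))$. The LQR gain of the cell is $K_0+o(1)$, with cost $L^2(a^\top Ma+o(1))$ and risk $4L^2(|Ma|^2+o(1))$.*

The proof is in Appendix A.

### 3.2. A Rank Constraint from a Graph

Assign the smallest primes to the edges of $G$, one prime $p_e$ to each edge $e$. For a vertex $v\in\{1,\dots,N\}$, put $P_v=\prod_{e\ni v}p_e$. The degree is bounded, so $p_e$ and $P_v$ are $O_N(1)$.

The *graph system* has inputs $u=(u_1,\dots,u_N)$. Its states are a delay line $h_0,\dots,h_{2T-1}$, a delay line $q_{v,1},\dots,q_{v,2P_v}$ for each vertex, and $r_0,\dots,r_N$. With $H_e=\sum_{0\le i<T,\ p_e\mid i}h_{2i+1}$, its dynamics are
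$$\begin{aligned}&h_0^+=0,\qquad h_1^+=L\tau^{-3}h_0,\qquad h_{i+1}^+=h_i\quad(i\ge1),\\ &q_{v,1}^+=\tau^5u_v,\qquad q_{v,i+1}^+=q_{v,i},\\ &r_v^+=\tau^7u_v-\tau^2q_{v,2P_v},\qquad r_0^+=\tau^7\sum_vu_v-\tau^2\sum_eH_e.\end{aligned}\tag{3.4}$$

An impulse in $h_0$ produces a long pulse train for each edge. The state $r_0$ asks the inputs jointly to reproduce all these trains. The state $r_v$ allows input $v$ to carry only the trains of edges at $v$. So the busy inputs must form a vertex cover. Part (iii) below shows that mixing the inputs linearly does not free more directions.

**Proposition 3.5.** *The graph system has the following properties.*

*(i) For every independent set $\mathcal I$ there is an explicit gain $K_{\mathcal I}$ that reads only the states $h_i$ and has zero rows on $\mathcal I$. Its closed loop is nilpotent, $\|K_{\mathcal I}\|\le1$, and $J(K_{\mathcal I})=O_N(L^2/\tau^2)$.*

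*(ii) The LQR gain has norm $O_N(1/\tau)$.*

*(iii) Let $(u(j))_{j\ge0}$ be a square-summable input for which the noise-free trajectory from $\mathbf 1_{h_0}$ has $\ell^2$ norm $O_N(L)$. If a real matrix $F$ with $N$ rows satisfies $\|(F^\top u(j))_{j\ge1}\|_2=O_N(L)$, then $\sigma_{\alpha+1}(F)=O_N(\tau^6)$.*

### 3.3. The Combined Plant

The *combined plant* is the direct sum of $k$ cells and the graph system. Its dimensions, numerators and denominators are polynomial in $N$. When $\omega=0$ we have $d^\top b=0$, and its open-loop matrix is nilpotent.

Cost and risk are additive for block-diagonal gains, and the LQR gain is block diagonal. By Proposition 3.5 and (2.4), the graph system contributes $O_N(L^2/\tau^2)$ to both quantities, under either its LQR gain or $K_{\mathcal I}$. Since $\|K_0\|=c$, Lemma 3.4 gives
$$\nu(A,B)=1+c^2+o(1),\quad J_*=kL^2\big(a^\top Ma+o(1)\big),\quad\gamma_*^2=4kL^2\big(|Ma|^2+o(1)\big).\tag{3.5}$$

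**Proposition 3.6.** *Fix a rational $s$ and let $y=a+sb$. If $\alpha\ge2k$, then some $K\in\mathcal S$ satisfies*
$$J(K)=kL^2\big(y^\top My+o(1)\big),\qquad\gamma^2(K)=4kL^2\left(\frac{(y^\top My)^2}{|y|^2}+o(1)\right).$$

**Proposition 3.7.** *Fix $C>0$. For every LTI policy with $J,\gamma^2\le CkL^2$, there is a $w\ge0$ such that*
$$J\ge kL^2\big(a^\top Ma+w\,b^\top Mb-o(1)\big),\tag{3.6}$$
$$\gamma^2\ge4kL^2\Big(\big(1-\tfrac{2\alpha}k\big)|Ma|^2+w\big(|Mb|^2+2\omega\langle Ma,Mb\rangle\big)-o(1)\Big).\tag{3.7}$$
*The error terms are uniform over these policies.*

*The same bounds hold, with $k=1$ and $\alpha=0$, for a single cell without the graph system. In that case, if $\omega=1$, then $w$ is within $o(1)$ of $\{0,1\}$.*

### 3.4. Proofs of Propositions 3.5–3.7, and of Theorems 3.1 and 3.2

**Proof of Proposition 3.5.** *Claim (i).* Assign each edge to one of its endpoints outside $\mathcal I$, and set
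$$u_v=\tau^{-5}\sum_{e\text{ assigned to }v}H_e.$$
This gain has norm $O_N(\tau^{-3})$. It makes $r_0^+=0$ and leaves the closed loop nilpotent.

Start from $\mathbf 1_{h_0}$. The input vanishes except at the times $2i+1$ with $0\le i<T$, where
$$u_v(2i+1)=L\tau^{-8}\,\#\{e\text{ assigned to }v:\ p_e\mid i\}.$$
The right side has period $P_v$ in $i$. Also,
$$r_v(j+1)=\tau^7\big(u_v(j)-u_v(j-2P_v)\big),\tag{3.8}$$
where inputs at negative times are zero. So $r_v$ is nonzero at most $2P_v$ times, each time with size $O(L/\tau)$. The inputs and delay lines take $O_N(\tau^4)$ nonzero values in total, each of size $O(L\tau^{-3})$. This column therefore costs $O_N(L^2/\tau^2)$.

Each of the other $O_N(\tau^4)$ columns lasts $O_N(\tau^4)$ steps and has norm $O_N(\tau^2)$ at each step. Together they cost $O_N(\tau^{12})$, which proves (i).

*Claim (ii).* Start again from $\mathbf 1_{h_0}$, now with arbitrary inputs. Each state coordinate, at each time, involves inputs at times of only one parity. The terms $H_e(j)$ vanish for even $j$. The cost is therefore a function of the odd-time inputs plus a positive definite quadratic form in the even-time inputs. So the optimal even-time inputs vanish, and $K_*\mathbf 1_{h_0}=0$.

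Now take a unit state $X$ with $h_0=0$. With zero input, its trajectory lasts $O_N(\tau^4)$ steps and has norm $O_N(\tau^2\sqrt T)=O_N(\tau^4)$ at each step. The optimal cost from $X$ is thus $O_N(\tau^{12})$, and both $AX$ and $AX+BK_*X$ are $O_N(\tau^6)$. Since $|Bu|\ge\tau^7|u|$, we obtain $|K_*X|=O_N(1/\tau)$.

*Claim (iii).* For $|\zeta|<1$, define
$$\psi(\zeta)=\frac{\tau^4}L\sum_{i\ge0}u(2i+1)\zeta^i,\qquad\phi_e(\zeta)=\sum_{0\le i<T,\ p_e\mid i}\zeta^i.$$
By (3.4),
$$\begin{aligned}\sum_{i\ge0}r_v(2i+2)\zeta^i&=L\tau^3(1-\zeta^{P_v})\psi_v(\zeta),\\ \sum_{i\ge0}r_0(2i+2)\zeta^i&=L\tau^3\Big(\sum_v\psi_v(\zeta)-\frac1T\sum_e\phi_e(\zeta)\Big).\end{aligned}\tag{3.9}$$

For an edge $e$, evaluate at $\zeta_e=(1-1/T)\exp(2\pi\mathrm i/p_e)$. We have $\sum_i|\zeta_e|^{2i}\le T$. By Cauchy–Schwarz, a power series at $\zeta_e$ is bounded by $\tau^2$ times the $\ell^2$ norm of its coefficients. Both left sides of (3.9) are therefore $O_N(L\tau^2)$, and
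$$|F^\top\psi(\zeta_e)|=O_N(\tau^6).\tag{3.10}$$

For $t\ge0$ we have $|1-t\exp(\mathrm i\vartheta)|\ge|\sin(\vartheta/2)|$. Hence $|1-\zeta_e^P|\ge2/p_e$ whenever $p_e\nmid P$. The first identity in (3.9) gives
$$\psi_v(\zeta_e)=O_N(1/\tau)\qquad\text{for }v\notin e.\tag{3.11}$$

Summing a geometric series gives $|\phi_{e'}(\zeta_e)|\le p_e$ for $e'\ne e$. In contrast, $\phi_e(\zeta_e)\ge T/(3p_e)$, because it has at least $T/p_e$ terms, each real and at least $(1-1/T)^{T-1}\ge1/3$. The second identity in (3.9) now yields
$$\Big|\sum_v\psi_v(\zeta_e)\Big|\ge\frac1{3p_e}-O_N(1/\tau).$$
By (3.11), we can name the endpoints $v,v'$ of $e$ so that
$$|\psi_v(\zeta_e)|\ge\max\Big\{|\psi_{v'}(\zeta_e)|,\ \frac1{7p_e}\Big\}.\tag{3.12}$$

Orient each edge from $v$ to $v'$. Let $\mathcal I$ contain one vertex from each strongly connected component that has no outgoing arc. Then $\mathcal I$ is independent, so it has at most $\alpha$ elements. Every vertex reaches $\mathcal I$ along a directed path of length less than $N$.

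Suppose that $\sigma=\sigma_{\alpha+1}(F)>0$. The span of the top $\alpha+1$ left singular vectors contains a unit vector $\chi$ that vanishes on $\mathcal I$. We can write $\chi=F\chi'$ with $|\chi'|\le1/\sigma$. By (3.10), $|\chi^\top\psi(\zeta_e)|=O_N(\tau^6/\sigma)$. Together with (3.11) and (3.12), this shows that every arc $v\to v'$ satisfies
$$|\chi_v|\le|\chi_{v'}|+O_N(\tau^6/\sigma+1/\tau).$$
Summing along paths to $\mathcal I$ gives $1=|\chi|=O_N(\tau^6/\sigma+1/\tau)$. Hence $\sigma=O_N(\tau^6)$. ∎

**Proof of Proposition 3.6.** In the state space of one cell, define
$$g_1=\tau^{-8}\frac y{|y|^2}-\tau^8\Big(My-\frac{y^\top My}{|y|^2}\,y\Big),\qquad g_2=\tau^{-8}\mathbf 1_z-\tau^8csN^3\mathbf 1_\xi.$$
Then $g_1^\top y=g_2^\top\mathbf 1_z=\tau^{-8}$ and $g_1^\top\mathbf 1_z=g_2^\top y=0$. By (3.3), the matrix $M'=M_{K_s}+g_1g_1^\top+g_2g_2^\top$ satisfies
$$M'y=\frac{y^\top My+\tau^{-16}}{|y|^2}\,y,\qquad M'\mathbf 1_z=(1+c^2+\tau^{-16})\mathbf 1_z.\tag{3.13}$$
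Also, $\|M'\|=O_N(\tau^{16})$.

Choose an independent set $\mathcal I$ of size $2k$, and allot two of its vertices to each cell. Use $K_s$ in every cell and $K_{\mathcal I}$ in the graph system. Replace the two zero rows allotted to a cell by $g_1^\top$ and $g_2^\top$, acting on the state of that cell. Call the resulting gain $K$.

Its closed loop is block triangular and nilpotent. Each row of $K$ reads only one subsystem, so $M_K$ is block diagonal. Its blocks are $M'$ for each cell and a matrix of norm at most 2 for the graph system.

We now evaluate (2.3) column by column. Columns starting in the graph system contribute $O_N(L^2/\tau^2)$ to the cost and the risk.

For a column starting in a cell, the cell evolves as it does under $K_s$. By (3.2), the allotted inputs have $\ell^2$ norm $O_N(\tau^8+L\tau^{-8})=O_N(L\tau^{-8})$. They excite only the states $q$ and $r$, which the gain does not read. This excitation has $\ell^2$ norm $O_N(L/\tau)$, so it also contributes $O_N(L^2/\tau^2)$.

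The cell trajectories that do not start from $\mathbf 1_\xi$, and the variance term in (2.3), contribute $O_N(\tau^{32})=o(L^2)$. Only the $k$ trajectories (3.2) remain. Each has cost $L^2(y^\top My+o(1))$. By (3.13), each adds $4L^2\big((y^\top My)^2/|y|^2+o(1)\big)$ to the risk. ∎

**Proof of Proposition 3.7.** Group like coordinates of the $k$ cells, so that $\xi,x_1,x_2,z,f,u',u''$ each index $k$ rows. Define $\eta_j$ and $\varphi_j$ by
$$\Psi_j[u']=c\,\Phi_j[z]+N^3\eta_j,\qquad\Psi_j[u'']=c\,\Phi_j[x_2]+\varphi_j.\tag{3.14}$$
By (3.1), $\Phi_{j+1}[x]=L(a\otimes\Phi_j[\xi]+b\otimes\eta_j)$ and $\Phi_{j+1}[f]=L^2\varphi_j$. The bound on $J$ therefore gives
$$|\eta_j|=O_N(1),\qquad|\varphi_j|=O_N(1/L).\tag{3.15}$$
In particular, $D[u']$ and $D[u'']$ are $O_N(1)$.

*Step 1: the graph inputs cancel risk in only a few directions.* Put $F=D[u]$. Then
$$\Phi_j+D^\top\Psi_j=\Phi_j+D[u']^\top\Psi_j[u']+D[u'']^\top\Psi_j[u'']+F^\top\Psi_j[u].\tag{3.16}$$
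By the bounds on $J$ and $\gamma^2$, the sequence $(F^\top\Psi_j[u])_{j\ge1}$ has $\ell^2$ norm $O_N(L)$. Applying Proposition 3.5(iii) to the column $h_0$ gives $\sigma_{\alpha+1}(F)=O_N(\tau^6)$.

A hat will denote restriction to the $k$ columns indexed by $\xi$. In these columns the graph system starts at zero, so (3.8) holds. It gives $|\hat\Psi_j[u]|=O_N(L\tau^{-7})$ for $j=0,1,2$.

Truncate the singular value decomposition of $F$ after $\alpha$ terms. For $j=1,2$, this writes $F^\top\hat\Psi_j[u]$ as a matrix of rank at most $\alpha$ plus an error $O_N(L/\tau)$. Let the columns of $V$ be an orthonormal basis of the common kernel of these two low-rank matrices. Then
$$k-2\alpha\le|V|^2\le k,\qquad|F^\top\hat\Psi_j[u]V|=O_N(L/\tau)\quad(j=1,2).\tag{3.17}$$
For a single cell without the graph system, the term with $F$ is absent, and we take $V=1$.

*Step 2: the first two lags.* Put $S=\hat\eta_0$ and $Y=a\otimes I_k+b\otimes S$, with blocks $Y_1,Y_2$. From (3.1),
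$$\hat\Phi_1[x]=LY,\quad\hat\Phi_1[z]=0,\quad\hat\Phi_2[z]=LN^{-2}(I-\omega S),\quad\hat\Phi_2[\xi]=0.$$
From (3.14), (3.15) and the bound on $J$,
$$\begin{aligned}\hat\Psi_1[u']&=O_N(1),&\hat\Psi_1[u'']&=cLY_2+O_N(1/L),\\ \hat\Psi_2[u']&=cLN^{-2}(I-\omega S)+O_N(1),&\hat\Psi_2[u'']&=O_N(L).\end{aligned}$$

The $\xi$-columns of $D[u']$ equal $N^3S$. The matrix $D[u'']$ equals $c$ times the selector of $x_2$, up to $O_N(1/L)$. Let $Z_j=\hat\Phi_j+D^\top\hat\Psi_j$. Substituting in (3.16) and using (3.17), we find
$$Z_1[x]\,V=L\,(Ma\otimes V+Mb\otimes SV)+O_N(L/\tau),\tag{3.18}$$
$$Z_2[\xi]\,V=cLN\,S^\top(I-\omega S)V+O_N(L/\tau).\tag{3.19}$$

*Step 3: the two bounds.* Set $w=|SV|^2/k$. Since $a^\top Mb=0$,
$$J\ge|\hat\Phi_1[x]|^2+|\hat\Psi_1[u'']|^2\ge L^2\big(k\,a^\top Ma+|S|^2\,b^\top Mb\big)-O_N(1).$$
As $|S|^2\ge kw$, this proves (3.6).

Next, $4|Z_2|^2\le\gamma^2\le CkL^2$. So (3.19) gives $|S^\top(I-\omega S)V|=O(\sqrt k/N)$. Taking the inner product with $V$ yields
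$$\langle SV,V\rangle=\omega kw+O(k/N).\tag{3.20}$$
By (3.18),
$$\frac{\gamma^2}{4L^2}\ge|V|^2|Ma|^2+2\langle Ma,Mb\rangle\langle SV,V\rangle+kw\,|Mb|^2-O_N(1/\tau).$$
Inserting (3.17) and (3.20) proves (3.7).

For a single cell with $\omega=1$, equation (3.20) reads $S-S^2=o(1)$. Hence $w=S^2$ is within $o(1)$ of $\{0,1\}$. ∎

**Proof of Theorem 3.1.** In this proof only, put
$$d=|K|,\quad p=\|(\Phi_j)_{j\ge1}\|_2,\quad q=\|(\Psi_j)_{j\ge1}\|_2,\quad h=\|(M_K\Phi_j)_{j\ge1}\|_2,$$
and $r=\sqrt{p^2+q^2}$. A star marks the same quantities for $K_*$. For Gaussian noise,
$$J(K)=n+d^2+r^2,\qquad\gamma^2(K)=2|M_K|^2+4h^2.$$
The inequalities $M_K^2\succeq I+2K^\top K$ and $M_{K_*}^2\preceq\nu M_{K_*}$ give
$$\gamma^2(K)\ge4J(K)-2n,\qquad\gamma_*^2\le\nu(4J_*-2n).\tag{3.21}$$
Since $\nu\ge1$, claim (ii) follows.

For claim (i), use $M_{K_*}^2\preceq M_{K_*}+\nu K_*^\top K_*$. With (3.21) and $J_*\le J(K)$, this gives
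$$\gamma_*^2\le4J_*-2n+\nu Z\le\gamma^2(K)+\nu Z,\qquad Z:=2d_*^2+4q_*^2.$$
It remains to show that $Z\le\frac{27}{64}\gamma^2(K)$.

Cauchy–Schwarz gives $p^2+q^2=\sum_{j\ge1}\langle\Phi_j,M_K\Phi_j\rangle\le ph$. So $(p,q)$ lies in the disc with center $(h/2,0)$ and radius $h/2$, and therefore $pp_*+qq_*\le h(p_*+r_*)/2$. Also, $M_K^2\succeq4K^\top K$ gives $\gamma^2(K)\ge8d^2+4h^2$. By (2.5) and Cauchy–Schwarz,
$$d_*^2+r_*^2\le dd_*+\frac h2(p_*+r_*)\le\sqrt{\gamma^2(K)\,Y},\qquad Y:=\frac{d_*^2}8+\frac{(p_*+r_*)^2}{16}.$$
Direct expansion shows that
$$\frac Z3+\frac{64Y}9=\frac{14}9d_*^2+2r_*^2-\frac29(r_*-2p_*)^2\le2(d_*^2+r_*^2).$$
By the arithmetic-geometric mean inequality,
$$\tfrac{64}{27}ZY\le(d_*^2+r_*^2)^2\le\gamma^2(K)\,Y.$$
If $Y>0$, divide by $Y$. If $Y=0$, then $Z=0$. ∎

**Proof of Theorem 3.2.** Take $\omega=0$, and choose a rational $c$ with $\nu'=1+c^2$ slightly below $\nu$. Consider first the real vectors
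$$a=\Big(\sqrt{1-\theta},\ \sqrt{(1+\theta)/\nu'}\Big),\qquad y=\Big(\frac1{\sqrt{1-\theta}},\ \frac1{\sqrt{(1+\theta)\nu'}}\Big),$$
and put $b=(\nu'a_2,-a_1)$. Then $a^\top Mb=0$ and $a^\top Ma=a^\top My=2$. Hence $y=a+sb$ for some $s$. Further,
$$y^\top My=\frac2{1-\theta^2},\qquad|Ma|^2=(1+\theta)\nu'+1-\theta,\qquad|y|^2=\frac{|Ma|^2}{\nu'(1-\theta^2)}.$$
It follows that
$$\frac{y^\top My}{a^\top Ma}=\frac1{1-\theta^2},\qquad\frac{|Ma|^2|y|^2}{(y^\top My)^2}=\kappa(\nu',\theta).\tag{3.22}$$

Replace $a$ and $s$ by nearby rationals, keeping $b=(\nu'a_2,-a_1)$ and $y=a+sb$. The two ratios in (3.22) can then be made as close as we wish to $1/(1-\theta^2)$ and $\kappa(\nu,\theta)$.

Apply Theorem 3.3 with $\delta=\varepsilon/4$ and form the combined plant. It is nilpotent, and $\nu(A,B)\le\nu$ for large $N$ by (3.5).

If $\alpha\ge2k$, then Proposition 3.6, (3.5) and (3.22) give case (a).

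Suppose that $\alpha\le\delta k$. Take a policy of either kind in case (b) with $\gamma^2\le\gamma_*^2$, and drop its offset. Its cost is $O(kL^2)$, by assumption or by (2.4). Since $\omega=0$, inequality (3.7) gives $\gamma^2\ge(1-2\delta-o(1))\gamma_*^2$. This proves case (b).

For the last assertion, take $\theta=1/2$ and $\varepsilon$ small. The stated factor is strictly below $\kappa(\nu,1/2)$. So in case (a), such an algorithm would return a gain with risk at most $(1-2\varepsilon)\gamma_*^2$. The risk of a rational gain is evaluated in polynomial time through one Lyapunov equation, and (3.5) gives $\gamma_*^2$ up to a factor $1+o(1)$. We could therefore distinguish the two cases. ∎

## 4. Policy Optimization under Slater's Condition

The algorithm of [8] assumes Slater's condition, and the risk level is often set from a known baseline policy. We now show that a strictly feasible baseline restores neither tractability nor strong duality.

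Both results use the same cell. Given $\nu>2$ and $\varepsilon>0$, choose rational $c$ and $a=(1,a_2)$ such that $\mu:=a^\top Ma$ satisfies
$$\max\{1,\ \nu-1-\varepsilon\}<\mu<c^2<\nu-1.$$
Put $b=(\mu,0)-a$ and $\omega=1$. Then $a^\top Mb=0$, $b^\top Mb=\mu^2-\mu$ and $|M(a+b)|^2=\mu^2$. Moreover,
$$\Lambda:=|Ma|^2-\mu^2=(\mu-1)(c^2-\mu)>0,\qquad|Mb|^2+2\langle Ma,Mb\rangle=-\Lambda.$$
By Lemma 3.4, a single cell has a cheap gain $K_0$ and a less risky gain $K_1$:
$$\begin{aligned}J(K_0)&=L^2(\mu+o(1)),&\gamma^2(K_0)&=4L^2(\mu^2+\Lambda+o(1)),\\ J(K_1)&=L^2(\mu^2+o(1)),&\gamma^2(K_1)&=4L^2(\mu^2+o(1)).\end{aligned}\tag{4.1}$$

### 4.1. Optimization from a Feasible Baseline

**Theorem 4.1.** *Fix $\nu>2$ and $\varepsilon>0$. The input consists of a plant with $\nu(A,B)\le\nu$, a level $\bar\beta$, and a stabilizing gain with risk below $\bar\beta$. It is strongly NP-hard to distinguish the following cases.*

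*(a) Some $K\in\mathcal S$ has $\gamma^2(K)\le\bar\beta$ and $J(K)\le(1+\varepsilon)J_*$.*

*(b) Every LTI policy with $\gamma^2\le\bar\beta$ has $J\ge(\nu-1-\varepsilon)J_*$.*

**Proof.** Apply Theorem 3.3 with a small fixed rational $\delta$. Form the combined plant and set $\bar\beta=4kL^2(\mu^2+\delta)$. The baseline uses $K_1$ in each cell and $K_\emptyset$ in the graph system. It can be written down in polynomial time, and it is strictly feasible by (4.1).

If $\alpha\ge2k$, apply Proposition 3.6 with $s=0$. The resulting gain has cost $(1+o(1))J_*$ and risk $4kL^2(\mu^2/|a|^2+o(1))$. It is feasible because $|a|>1$.

Suppose that $\alpha\le\delta k$, and consider a feasible LTI policy with $J\le\mu^2kL^2$. By (3.7),
$$(1-2\delta)(\mu^2+\Lambda)-w\Lambda\le\mu^2+\delta+o(1).$$
So $w\ge1-C'\delta-o(1)$, where $C'=(2\mu^2+2\Lambda+1)/\Lambda$. Then (3.6) gives
$$J\ge kL^2\mu^2\big(1-C'\delta-o(1)\big).$$
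This bound also holds trivially when $J>\mu^2kL^2$. Since $J_*=kL^2(\mu+o(1))$ and $\mu>\nu-1-\varepsilon$, case (b) follows for small $\delta$ and large $N$. ∎

Thus approximating $\mathsf P$ within any fixed factor below $\nu-1$ is NP-hard. For Gaussian noise, the factor $\nu$ is easy to achieve. If $K_*$ is feasible, it is optimal. Otherwise, Theorem 3.1(ii) shows that every feasible gain, including the baseline, costs at most $\nu J_*\le\nu\mathsf P$.

### 4.2. Failure of Strong Duality

**Theorem 4.2.** *For every $\nu>2$ and $\varepsilon>0$, there are a plant with five states and two inputs and a level $\bar\beta$ such that $\nu(A,B)\le\nu$, Slater's condition holds, and*
$$\mathsf P\ge(\nu-1-\varepsilon)\,\mathsf D.$$
*Conversely, under Gaussian noise every feasible instance satisfies $\mathsf P\le\nu(A,B)\,\mathsf D$.*

**Proof.** Take a single cell, with $N$ now just a large parameter. Lemma 3.4 gives $\nu(A,B)\le\nu$. Fix $\delta\in(0,1/2)$ and set
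$$\bar\beta=4L^2\big(\mu^2+(1-\delta)\Lambda\big).$$
By (4.1), the gain $K_1$ is strictly feasible.

By (2.4), Proposition 3.7 applies to every feasible gain. Inequality (3.7) forces $w\ge\delta-o(1)$. Since $w$ is within $o(1)$ of $\{0,1\}$, we get $w=1+o(1)$. Then (3.6) gives $\mathsf P\ge L^2(\mu^2-o(1))$.

For the dual, average the Lagrangian at $K_0$ and $K_1$ with weights $1-2\delta$ and $2\delta$. By (4.1), the averaged risk is below $\bar\beta$. So for every $\lambda\ge0$, the infimum of the Lagrangian is at most the averaged cost. Hence
$$\mathsf D\le L^2\big(\mu+2\delta(\mu^2-\mu)+o(1)\big).$$
Taking $\lambda=0$ shows that $\mathsf D\ge J_*>0$. The first claim follows for small $\delta$ and large $N$.

For the converse, we saw in Section 4.1 that Theorem 3.1(ii) gives $\mathsf P\le\nu(A,B)J_*$ on every feasible instance. Again $J_*\le\mathsf D$. ∎

## 5. Conclusions and Future Directions

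The strong duality theorem of [8] does not extend to general input-dependent risk functionals. Neither does efficient global optimization over stabilizing gains, unless $\mathrm P=\mathrm{NP}$. For identity weights and standard Gaussian noise, the norm of the LQR gain determines the worst-case loss up to an additive constant.

Several questions remain open. The exact thresholds inside the intervals we obtain are unknown. The hardness proofs need many inputs and polynomially large entries, so a fixed number of inputs or bounded plant data may allow better algorithms. The complexity over nonlinear or time-varying policies is also not settled here.

## Appendix A. Proofs of Lemma 2.2 and Lemma 3.4

**Proof of Lemma 2.2.** Write $X_t=\bar X_t+W_t$ and $U_t=\bar U_t+DW_t$, where $\bar X_t$ and $\bar U_t$ are $\mathcal F_{t-1}$-measurable. Expanding $g$ gives
$$C_t=2(\bar X_t+D^\top\bar U_t)^\top W_t+W_t^\top M_DW_t-\operatorname{tr}M_D.$$
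Third moments of the noise vanish by symmetry. Therefore
$$\mathbb E[C_t^2\mid\mathcal F_{t-1}]=4|\bar X_t+D^\top\bar U_t|^2+\operatorname{Var}(W_1^\top M_DW_1).$$

Extend the noise to all integer times. Up to a geometrically decaying transient, $\bar X_t+D^\top\bar U_t$ equals a constant vector plus the stationary ergodic process
$$\sum_{j\ge1}(\Phi_j+D^\top\Psi_j)W_{t-j}.$$
This process has mean zero and second moment $\sum_{j\ge1}|\Phi_j+D^\top\Psi_j|^2$. The constant vector is zero without an offset, and otherwise it adds a nonnegative term. The ergodic theorem now gives the formula for $\gamma^2$, with convergence almost surely and in mean. The same expansion of $(X_t,U_t)$ gives the formula for $J$.

Finally, the $C_s$ are square-integrable martingale differences. Hence $\mathbb E(\sum_{s=1}^tC_s)^2=\sum_{s=1}^t\mathbb EC_s^2$, which proves the last assertion. ∎

**Proof of Lemma 3.4.** The claims about $K_s$ follow by inserting (3.2) and (3.3) in (2.3). The condition $s(1-\omega s)=0$ removes the $\mathbf 1_\xi$ component from the risk at lag 2.

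Let $\Pi(x,z,f)$ be the optimal noise-free cost from a state with $\xi=0$. It is at most the cost under $K_0$, which is
$$\Pi_0=x^\top Mx+(1+c^2)\big(z^2+N^{-4}(d^\top x)^2\big)+f^2.$$
Along the optimal trajectory from a unit state with $\xi=0$, all states are therefore $O(1)$. By (3.1), $\eta=O(1/L)$ and $\varphi=O(1/L^2)$ at every step. So the optimal inputs satisfy
$$u'=cz+O_N(1/L),\qquad u''=cx_2+O_N(1/L).$$
This shows that $K_*=K_0+O_N(1/L)$ on the subspace $\xi=0$. It also shows that the first two stages already cost at least $\Pi_0-O_N(1/L)$. Consequently,
$$\Pi(x,0,0)=x^\top\big(M+O(N^{-4})\big)x.$$

The state $f$ feeds no other state, so $\Pi(x,z,f)=\Pi(x,z,0)+f^2$. From $\mathbf 1_\xi$, the optimal first input therefore minimizes
$$N^6\eta^2+(1+L^4)\varphi^2+L^2\,\Pi(a+b\eta,0,0).$$
Since $a^\top Mb=0$, the minimizer has $\varphi=0$ and $\eta=O(N^{-4})$. Thus $u'=N^3\eta=O(1/N)$, and the minimum is $L^2(a^\top Ma+o(1))$.

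We conclude that $K_*=K_0+o(1)$ and $J(K_0)-J_*=o(L^2)$. By (2.5), the responses of $K_0$ and $K_*$ differ by $o(L)$ in $\ell^2$. Both gains are bounded, so (2.3) gives $\gamma_*^2=\gamma^2(K_0)+o(L^2)$. ∎
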